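\documentclass[preprint,12pt]{elsarticle}
\biboptions{numbers,sort&compress}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{^{\mathsf T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\begin{document}
\begin{frontmatter}
\title{A dimension-free criterion for joint mixability and exact Hardy bounds
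for nonlinear aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a sufficient condition for compactly supported laws on $\R^m$ to admit
a coupling with constant sum. Each law is written as a mixture of uniform laws
on segments, and the condition compares the total mean length of the segments,
as a quadratic form, with the largest diameter. Its constant is independent of
the dimension and of the number of laws.
We first deduce that bounded unimodal real variables can be coupled so that a
whole system of linear portfolios is constant, provided that the leverage of
the system is at most an absolute multiple of the ratio of mean deviation to
range. The number of portfolios may be proportional to the number of variables,
and the bound on the leverage is optimal up to the constant.
We then show that, when the upper tails meet this condition, the Hardy
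transforms of the marginals give exactly the worst-case quantile of any
continuous nondecreasing quasi-concave function of nonnegative portfolios. The
marginals and the number of risks are fixed.
We also obtain error bounds for a common unbounded tail with nonincreasing
density, and for finite unions of convex events under bounded unimodal
densities.
\end{abstract}
\end{frontmatter}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Our starting point is Louart's use of the Hardy transform to control nonlinear
aggregates of dependent random variables \cite{Louart}. For an integrable real
variable $X$ with law $\mu$, and $0<p<1$, we write
\[
 \TT[X](p)=\TT[\mu](p)=\max\{t:\PP(X\geq t)\geq p\},\qquad
 \HH(\TT[\mu])(p)=\frac1p\int_0^p\TT[\mu].
\]
The first quantity is the upper endpoint of the tail quantile operator of
\cite{Louart}, and the second is the expected shortfall. If $F$ is
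nondecreasing and has closed convex superlevel sets, Jensen's inequality shows
that every coupling of $\mu_1,\ldots,\mu_n$ satisfies
\[
 \TT[F(X_1,\ldots,X_n)](p)\leq
 F\bigl(\HH(\TT[\mu_1])(p),\ldots,\HH(\TT[\mu_n])(p)\bigr).
\]
We call the right-hand side the \emph{Hardy envelope}. For nonnegative
variables and concave homogeneous $F$, this bound is contained in
\cite[Proposition~2.8]{Louart}. That paper proves two sharpness statements. The
first lets the marginal laws vary \cite[Theorem~2.11]{Louart}. The second keeps
them, but concerns sums and takes a supremum over arbitrarily many copies of
each marginal \cite[Proposition~2.14]{Louart}; see also \cite{LouartTan}.
We ask whether the envelope is the actual worst case when $F$ is nonlinear and
both the marginals and $n$ are given.

For a sum, the answer depends on \emph{joint mixability}, the existence of a
coupling with constant sum. The main theorem on this property is due to Wang
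and Wang \cite{WangWang2011,WangWang2016}, who characterized it for monotone
densities. In particular, $n$ copies of a law with nonincreasing density,
support $[0,b]$ and mean $a$ are jointly mixable if and only if $na\geq b$.
Other known cases include symmetric unimodal laws \cite{RU2002} and densities
bounded below on a compact interval \cite{PWW2013}; see the survey
\cite{Wang2015}. These results underlie the exact and asymptotic formulas for
worst-case quantiles of sums \cite{PWW2013,EWW2015,BLLW2025}. For nonlinear
aggregation, recent work treats order statistics \cite{LinSunWang} and gives
general reformulations of the problem \cite{DNV,CoteWang}.

A nonlinear function of $m$ portfolios, $F(x)=G(\sum_ix_iv_i)$ with
$v_i\in\R^m$, calls for a coupling that makes all $m$ portfolios constant at
once. The scalar constructions do not provide one. For Gaussian marginals this
is a semidefinite problem, which Saunderson, Chandrasekaran, Parrilo and Willsky
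\cite{SCPW2012} solved under a leverage condition. We know of no comparable
result for general non-elliptical marginals.

Our first objective is a criterion for joint mixability in any dimension.
Suppose that $\mu_i$ is a law on $\R^m$ whose support has diameter at most $1$,
and that it is the law of $C_i+US_i$, where $U$ is uniform on $[-1,1]$ and
independent of the pair of vectors $(C_i,S_i)$. The vector $S_i$ may vanish.
Theorem~\ref{thm:main} gives an absolute constant $K$ such that
\[
 \sum_{i=1}^n\E\,\frac{S_iS_i\tr}{|S_i|}\succeq K I
 \quad\Longrightarrow\quad
 \mu_1,\ldots,\mu_n\text{ are jointly mixable}.
\]
For real variables, the criterion can be stated through the \emph{leverage}
$\ell$ of the portfolios (Definition~\ref{def:leverage}). It equals $1/n$ for a
plain sum, and $m/n$ for a tight frame with equal norms. If a unimodal law has
mode $c$ and is supported in an interval of length $b$, then
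Corollary~\ref{cor:real} couples $n$ copies of it so that $\sum_iX_iv_i$ is
constant, whenever
\[
 K\ell\,b\leq\E|X-c|.
\]
Different marginals are also allowed. Thus, up to the constant $K$, the
sufficient condition of Wang and Wang holds for every linear system and every
bounded unimodal law, with $1/\ell$ in place of $n$. The condition cannot be
improved by more than this constant (Proposition~\ref{prop:sharp}).

Our second objective is the worst-case quantile. For nonnegative portfolios,
Theorem~\ref{thm:hardy} shows that the Hardy envelope is attained when the upper
$p$-tails are bounded and satisfy the leverage condition. One coupling is then
extremal for all the nondecreasing functions $G$ with closed convex superlevel
sets. For a common unbounded tail with nonincreasing density,
Theorem~\ref{thm:unbounded} bounds the error by the effect of capping the risks
at height of order $1/\ell$. This is also the error for an average of $1/\ell$
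risks, and it does not depend on $m$. Finally, Theorem~\ref{thm:finite} removes
quasi-concavity, for bounded unimodal densities with compact support. It shows
that Hardy inequalities characterize exactly the attainable laws of
$\sum_iX_iv_i$ among finitely supported laws whose atoms have mass at least a
constant times $\ell$.

The proof of the criterion uses discrepancy theory.
Lemma~\ref{lem:signs} is the signing principle behind the solution of the
Koml\'os problem by Guo, Fang and Lu \cite{GFL}, in the form given by Karingula
and Lovett \cite{KL}. We apply it to two laws constructed in
Section~\ref{sec:balancing}. One lives on a zonotope, and the other enforces a
spectral bound. The spectral conclusion taken alone is a form of the theorem of
Marcus, Spielman and Srivastava \cite{MSS}, which Akbas and Sra \cite{AS} have
also derived from the signing principle. We need both conclusions for the same
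signs. Section~\ref{sec:mixability} then turns approximate balance into an exact
identity with exact marginals. The constant $K$ that we obtain is very large,
and we have not tried to optimize it.

\tableofcontents

\section{Simultaneous balancing of vectors and matrices}\label{sec:balancing}

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the order on
symmetric matrices. For $s,s_1,\ldots,s_N\in\R^m$, set
\[
 M(s)=\frac{ss\tr}{|s|},\qquad
 Z(s_1,\ldots,s_N)=\Bigl\{\sum_jz_js_j:\ \forall j,\ |z_j|\leq1\Bigr\},
\]
with $M(0)=0$. The map $M$ is continuous, and $M(ts)=|t|M(s)$.

\subsection{Signs from nearly invariant laws}

For a law $P$ on $\R^d$, let $\Delta(P,y)\in[0,1]$ be the total variation
distance between $P$ and its translate by $y$. It is even and subadditive in
$y$, and
\begin{equation}\label{eq:product}
 \Delta(P\otimes P',(y,y'))\leq\Delta(P,y)+\Delta(P',y').
\end{equation}

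\begin{lemma}[Signing principle \cite{GFL,KL}]\label{lem:signs}
Let $P$ be a compactly supported law on $\R^d$ with mean $\bar x$. Let
$w_1,\ldots,w_N\in\R^d$ satisfy $\Delta(P,6w_j)\leq1/3$ for every $j$. Then
there are signs $\sigma_j\in\{-1,1\}$ such that
\[
 \bar x+\sum_j\sigma_jw_j\in\conv\supp P.
\]
\end{lemma}
The short argument of \cite{KL} is reproduced in \ref{app:signs}.

\subsection{A nearly invariant law on a zonotope}

For a cube, the next statement is the estimate used in \cite{GFL}. The
hypothesis is modelled on the Lewis position of a zonotope \cite{Lewis}.

\begin{lemma}[Zonotope law]\label{lem:zonotope}
Suppose that $Q:=\sum_{j=1}^NM(s_j)\succeq\kappa I$, with $\kappa>0$. There is a
symmetric law $P$ supported in $Z(s_1,\ldots,s_N)$ such that
\[
 \forall y\in\R^m:\qquad \Delta(P,y)\leq\frac{\pi|y|}{2\kappa}.
\]
\end{lemma}
\begin{proof}
Discard the zero vectors, and put $u_j=s_j/|s_j|$ and $\lambda=\pi/\kappa$. For
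$\delta>0$, let $\psi(t)=\frac2\pi\arctan t+\delta t$, and let $\Phi$ be an even
function on $\R^m$ with
\[
 \nabla\Phi(\theta)=\sum_j\psi\bigl(\langle u_j,\theta\rangle/\lambda\bigr)s_j.
\]
Its Hessian is $\sum_jc_jM(s_j)$, where
$c_j=\psi'(\langle u_j,\theta\rangle/\lambda)/\lambda$. This Hessian lies between
two positive multiples of $I$, so the same is true of the Hessian of the
Legendre transform $\Phi^*$. Let $Y$ have the even density proportional to
$e^{-\Phi^*}$, call its law $P_\delta$, and put $\Theta=\nabla\Phi^*(Y)$. Then
$Y=\nabla\Phi(\Theta)$, and integration by parts gives
\[
 J:=\E[\Theta\Theta\tr]=\E[\nabla^2\Phi^*(Y)]
   =\E\bigl[\nabla^2\Phi(\Theta)^{-1}\bigr].
\]
The block matrix
$\sum_j\left(\begin{smallmatrix}c_j&1\\1&1/c_j\end{smallmatrix}\right)\otimes M(s_j)$
is positive semidefinite. Taking a Schur complement, we get
\[
 \Bigl(\sum_jc_jM(s_j)\Bigr)^{-1}\preceq
 Q^{-1}\Bigl(\sum_jc_j^{-1}M(s_j)\Bigr)Q^{-1}.
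\]
Since $1/\psi'(t)\leq\frac\pi2(1+t^2)$, at $\theta=\Theta$ we have
$\E[c_j^{-1}]\leq\frac{\pi\lambda}2(1+\|J\|/\lambda^2)$. Therefore
\[
 \|J\|\leq\frac{\pi\lambda}{2\kappa}\Bigl(1+\frac{\|J\|}{\lambda^2}\Bigr)
 =\frac{\pi^2}{2\kappa^2}+\frac{\|J\|}2 .
\]
As $\|J\|$ is finite, $\|J\|\leq\pi^2/\kappa^2$. Integrating the derivative of
the density along $y$ yields
\[
 \Delta(P_\delta,y)\leq\tfrac12\E|\langle\Theta,y\rangle|\leq\frac{\pi|y|}{2\kappa}.
\]
Finally, $Y-\delta Q\Theta/\lambda$ belongs to the zonotope, and $\E|\Theta|^2$
is bounded uniformly in $\delta$. Hence $P_\delta$ has a weak limit point $P$ as
$\delta\downarrow0$, which is symmetric and supported in the zonotope. The bound
passes to $P$ by lower semicontinuity of total variation.
\end{proof}

\subsection{A nearly invariant law under a spectral constraint}

The second law is built one coordinate at a time. A small drift makes the
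resolvent a supermartingale, in the spirit of the barrier method of Batson,
Spielman and Srivastava \cite{BSS}.

\begin{lemma}[Spectral law]\label{lem:spectral}
Let $a_1,\ldots,a_N\in\R^m$ satisfy $|a_j|^2\leq\varepsilon$. There is a law $P$
on $[-2,1]^N$, with mean $\bar x$, such that
\begin{align}
 &\forall x\in\supp P:\qquad \sum_jx_ja_ja_j\tr\preceq I,\label{eq:sp1}\\
 &\forall j:\qquad \bar x_j\geq-8\varepsilon,\label{eq:sp2}\\
 &\forall i,\ \forall t\in(0,1/2]:\qquad
   \Delta(P,te_i)\leq3t+3\cdot10^4\varepsilon.\label{eq:sp3}
\end{align}
\end{lemma}
\begin{proof}
Let $\omega(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and $\omega=0$ elsewhere. This is a
centered density of variance $1/3-2/\pi^2>1/8$. Since
$\int((\sqrt\omega)')^2=\pi^2/4$,
\begin{equation}\label{eq:affinity}
 \forall d\in\R:\qquad\int\sqrt{\omega(u)\omega(u+d)}\,du\geq1-2d^2.
\end{equation}
For $x\in\R^N$, put $A_j=I-\sum_{l\leq j}x_la_la_l\tr$. When $A_{j-1}$ is
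positive definite, set
\[
 g_j=a_j\tr A_{j-1}^{-1}a_j,\qquad h_j=\min\{8g_j,1\},
\]
and otherwise set $h_j=1$. Thus $h_j$ depends only on $x_1,\ldots,x_{j-1}$. Let
$P$ have density
\[
 f(x)=\prod_j\omega\bigl(x_j+h_j(x)\bigr).
\]
We work under $P$, and write $\E_j$ for expectation given $x_1,\ldots,x_{j-1}$.

Suppose that $A_{j-1}$ is positive definite. If $g_j\geq1/8$, then $x_j\leq0$.
If $g_j<1/8$, then $7/8\leq1-x_jg_j\leq5/4$. In both cases $A_j$ is positive
definite, which proves \eqref{eq:sp1} by induction. The Sherman--Morrison
formula reads
\[
 A_j^{-1}=A_{j-1}^{-1}+\eta_jA_{j-1}^{-1}a_ja_j\tr A_{j-1}^{-1},\qquad
 \eta_j=\frac{x_j}{1-x_jg_j}.
\]
We claim that $\E_j\eta_j\leq0$. This is clear if $g_j\geq1/8$. Otherwise
$\E_jx_j=-8g_j$, while $\eta_j=x_j+x_j^2g_j/(1-x_jg_j)\leq x_j+8g_j$.
Consequently $\E A_j^{-1}\preceq I$ for all $j$. It follows that
$\bar x_j=-\E h_j\geq-8\E g_j\geq-8\varepsilon$, which is \eqref{eq:sp2}.

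Fix $i$, and set
\[
 R_j=a_i\tr A_j^{-1}a_i,\qquad c_j=(a_i\tr A_{j-1}^{-1}a_j)^2,\qquad
 \chi_j=\one_{\{R_{j-1}\leq1,\ g_j<1/8\}}.
\]
Then $R_j=R_{j-1}+c_j\eta_j$ is a nonnegative supermartingale with
$R_0\leq\varepsilon$, so
\begin{equation}\label{eq:maximal}
 P\bigl(\max_jR_j>1\bigr)\leq\varepsilon.
\end{equation}
When $\chi_j=1$, Cauchy--Schwarz gives $c_j\leq R_{j-1}g_j\leq1/8$. In that case
we also have $\eta_j\leq8/7$, hence $R_j\leq8/7$, and
$\E_j\eta_j^2\geq\frac{16}{25}\cdot\frac18$. The increasing concave function
$\varphi(r)=1-e^{-r}$ satisfies $\varphi''\leq-1/4$ on $[0,8/7]$. Taylor's
formula therefore gives
$\E_j\varphi(R_j)\leq\varphi(R_{j-1})-\chi_jc_j^2/100$. Summing over $j$,
\begin{equation}\label{eq:variation}
 \E\sum_j\chi_jc_j^2\leq100\,\varepsilon.
\end{equation}

Now write $f(x+te_i)=\prod_j\omega(x_j+h_j(x)+d_j(x))$. Here $d_j=0$ for $j<i$,
$d_i=t$, and $d_j=h_j(x+te_i)-h_j(x)$ for $j>i$. Each $d_j$ depends only on
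$x_1,\ldots,x_{j-1}$. If $j>i$ and $R_{j-1}\leq1$, the shift by $te_i$ preserves
positivity of $A_{j-1}$ and increases $g_j$ by
\[
 \frac{tc_j}{1-tR_{j-1}}\leq2tc_j.
\]
Hence $|d_j|\leq16t\chi_jc_j$ in this case. By \eqref{eq:maximal},
\eqref{eq:variation} and Markov's inequality, the event
$\Omega=\{\sum_jd_j^2\leq2t^2\}$ satisfies
$P(\Omega^c)\leq\varepsilon+25600\,\varepsilon$.

Let $\tilde f$ be the probability density obtained from $f(\cdot+te_i)$ by
replacing $d_j$ with $\tilde d_j=d_j\one_{\{\sum_{l\leq j}d_l^2\leq2t^2\}}$. It
agrees with $f(\cdot+te_i)$ on $\Omega$, and $\sum_j\tilde d_j^2\leq2t^2$
everywhere. We integrate $(f\tilde f)^{1/2}$ in the order $x_N,\ldots,x_1$. By
\eqref{eq:affinity} and backward induction, the integral over
$x_{j+1},\ldots,x_N$ of the last $N-j$ factors is at least
$1-4t^2+2\sum_{l\leq j}\tilde d_l^2$. Thus $\int(f\tilde f)^{1/2}\geq1-4t^2$,
and the total variation distance between $f$ and $\tilde f$ is at most
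$\sqrt8\,t\leq3t$. Finally,
\[
 1-\Delta(P,te_i)\geq\int_\Omega\min\{f,\tilde f\}\geq1-3t-P(\Omega^c),
\]
which proves \eqref{eq:sp3}.
\end{proof}

\subsection{Common signs}

From now on, $\varepsilon_0=10^{-6}$ and $C_0=8000$.

\begin{proposition}[Simultaneous balancing]\label{prop:balance}
For $1\leq j\leq N$, let $s_j,s_j',y_j\in\R^m$ have norm at most $1$, and let
$B_j$ be either $M(s_j)+M(s_j')$ or $M(s_j)-M(s_j')$. Put
$W=\sum_j(M(s_j)+M(s_j'))$. Let $r_1,\ldots,r_L\in\R^m$ satisfy
$\sum_lM(r_l)\succeq\kappa I$, with $\kappa>0$. For every
$0<\varepsilon\leq\varepsilon_0$, there are signs $\sigma_j$ such that
\begin{align}
 \pm\sum_j\sigma_jB_j&\preceq C_0\bigl(\varepsilon^{-1}I+\varepsilon W\bigr),
 \label{eq:bal1}\\
 \sum_j\sigma_jy_j&\in\frac{C_0}\kappa\,Z(r_1,\ldots,r_L).\label{eq:bal2}
\end{align}
\end{proposition}
Both conclusions remain true if all the signs are reversed. When only
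\eqref{eq:bal1} is needed, we take $y_j=0$ and let the $r_l$ be any basis.
\begin{proof}
Apply Lemma~\ref{lem:spectral} to $2N$ vectors whose rank-one matrices are
$\varepsilon M(s_j)$ and $\varepsilon M(s_j')$. This gives a law $P_1$ on
$\R^{2N}$, whose basis we denote by $e_j,e_j'$. Let $P_2$ be the law given by
Lemma~\ref{lem:zonotope} for $r_1,\ldots,r_L$. Put $b_j=e_j\pm e_j'$, with the
sign appearing in $B_j$, and
\[
 t=10^{-3},\qquad w_j=t\,(b_j,-b_j,\kappa y_j).
\]
By \eqref{eq:product} and the two lemmas,
\[
 \Delta(P_1\otimes P_1\otimes P_2,6w_j)
 \leq4(18t+3\cdot10^4\varepsilon)+12t<\tfrac13 .
\]
Take the signs given by Lemma~\ref{lem:signs}. In the first two components,
\eqref{eq:sp1} and \eqref{eq:sp2} give
\[
 -8\varepsilon^2W\pm t\varepsilon\sum_j\sigma_jB_j\preceq I,
\]
which implies \eqref{eq:bal1}. Since $P_2$ is centered, the third component
gives $t\kappa\sum_j\sigma_jy_j\in Z(r_1,\ldots,r_L)$, which implies
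\eqref{eq:bal2}.
\end{proof}

\section{Joint mixability of random vectors}\label{sec:mixability}

\subsection{Segment representations and the criterion}

\begin{definition}[Joint mixability and segment representation]
Laws $\mu_1,\ldots,\mu_n$ on $\R^m$ are \emph{jointly mixable} if they have a
coupling $(X_1,\ldots,X_n)$ such that $\sum_iX_i$ is almost surely constant.
A \emph{segment representation} of a law $\mu$ is a random pair of vectors
$(C,S)$ such that $C+US$ has law $\mu$, where $U$ is uniform on $[-1,1]$ and
independent of $(C,S)$.
\end{definition}
In a segment representation, $[C-S,C+S]\subseteq\supp\mu$ almost surely. Every
law has the trivial representation $S=0$. Representations of the components of a
mixture combine into a representation of the mixture.

\begin{theorem}[Criterion for joint mixability]\label{thm:main}
There is an absolute constant $K$ with the following property. Let
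$\mu_1,\ldots,\mu_n$ be laws on $\R^m$ whose supports have diameter at most $1$.
If they have segment representations $(C_i,S_i)$ satisfying
\begin{equation}\label{eq:criterion}
 \sum_{i=1}^n\E M(S_i)\succeq KI,
\end{equation}
then they are jointly mixable.
\end{theorem}
The conclusion is invariant under invertible linear maps, so the hypothesis may
be checked in any Euclidean structure. The proof gives $K=2\cdot10^{14}$.

\begin{example}[Three special cases]
For $m=1$, laws supported in intervals of length $b$ are jointly mixable as soon
as $\sum_i\E|S_i|\geq Kb$. The uniform components may lie anywhere, and the rest
of each law is arbitrary.

Next, let $\mu$ have a support of diameter $b$ in $\R^m$, and let it dominate
$\alpha$ times the uniform law on a cube of side $2a$. Using segments parallel to
a randomly chosen edge, we find that $n$ copies of $\mu$ are jointly mixable for
$n\geq Kmb/(\alpha a)$.

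Finally, take the uniform laws on the pairs $\{\pm y_j/2\}$, with $|y_j|\leq1$,
together with $\lceil2K\rceil$ copies of the uniform law on each segment
$[-e_l/2,e_l/2]$. The theorem gives signs with
$\|\sum_j\sigma_jy_j\|_\infty\leq\lceil2K\rceil$. It therefore contains the
Koml\'os bound, which explains the role of Lemma~\ref{lem:signs}.
\end{example}

\subsection{Exact rounding}

We first couple the segments. The coupling must keep enough segments in every
direction, and the sum of their centers must be close enough to its mean to be
corrected inside those same segments. We use repeated halving, as in the
rounding argument of Lov\'asz, Spencer and Vesztergombi \cite{LSV}, and correct
each error as soon as it is made. Put $K_0=4\varepsilon_0^{-2}$.

\begin{proposition}[Exact rounding]\label{prop:rounding}
Let $\Omega_1,\ldots,\Omega_n\subset\R^m$ be compact sets of diameter at most
$1$. Let $\lambda_i$ be a law on the pairs $(c,s)$ with
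$[c-s,c+s]\subseteq\Omega_i$, and suppose that
\[
 Q:=\sum_i\int M(s)\,d\lambda_i\succeq K_0I.
\]
There are random pairs $(C_i,S_i)\sim\lambda_i$ and random numbers
$z_i\in[-1/4,1/4]$, on one probability space, such that almost surely
\[
 \sum_i(C_i+z_iS_i)=\sum_i\E C_i,\qquad \sum_iM(S_i)\succeq Q/2.
\]
\end{proposition}
\begin{proof}
Suppose first that each $\lambda_i$ is uniform on a list of $2^L$ pairs
$(c_a,s_a)$, called atoms, and assume only that $Q\succeq(K_0/2)I$. We pass
through levels $k=L,L-1,\ldots,0$. At level $k$, each index $i$ has $2^k$
remaining atoms, each of weight $2^{-k}$. Every atom has a \emph{position}
$x_a=c_a+z_as_a$, with $z_a=0$ at level $L$. The \emph{matrix} of a set of atoms
is the weighted sum of their matrices $M(s_a)$. We denote by $Q_k$ the matrix of
all the atoms at level $k$. Set
\[
 \varepsilon_k=\varepsilon_02^{-k/2},\qquad\theta_k=2C_0\varepsilon_k,
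 \qquad\text{so that}\quad\sum_{k\geq1}\theta_k<\tfrac18 .
\]
We show that the weighted sum of the positions can be kept constant, with
\begin{equation}\label{eq:induction}
 Q_{k-1}\succeq(1-2\theta_k)Q_k,
\end{equation}
while each $z_a$ changes by at most $16C_02^{-k}/K_0$ between levels $k$ and
$k-1$. These bounds ensure that $Q_k\succeq Q/2\succeq\varepsilon_0^{-2}I$ and
$|z_a|\leq16C_0/K_0\leq1/4$ throughout. In particular, the positions of index $i$
stay in $\Omega_i$.

Fix a level $k\geq1$, put $w=2^{-k}$, and arrange the atoms of each index in
pairs. If Proposition~\ref{prop:balance} is applied to some of these pairs with
$\varepsilon=\varepsilon_k$, then $wW\preceq Q_k$, and \eqref{eq:bal1} gives
\begin{equation}\label{eq:level}
 \pm w\sum_j\sigma_jB_j\preceq
 C_0\varepsilon_k\bigl(\varepsilon_0^{-2}I+Q_k\bigr)\preceq\theta_kQ_k.
\end{equation}
Apply it first to all the pairs $\{a_j,a_j'\}$, with
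$B_j=M(s_{a_j})+M(s_{a_j'})$. The signs split the pairs into two classes, each
of which has matrix at least $\frac12(1-\theta_k)Q_k$.

We now halve the first class, and then the second. To halve a class, apply
Proposition~\ref{prop:balance} to its pairs, with
\[
 B_j=M(s_{a_j})-M(s_{a_j'}),\qquad y_j=x_{a_j}-x_{a_j'}.
\]
For the vectors $r_l$, take $w_bs_b$, where $b$ ranges over the current atoms of
the \emph{other} class and $w_b$ is the current weight of $b$. Multiply all the
resulting signs by one new fair random sign. In the $j$th pair, keep $a_j$ if
$\sigma_j=1$ and $a_j'$ otherwise, and double the weight of the atom that is
kept.

The matrix of the class changes by $w\sum_j\sigma_jB_j$. By \eqref{eq:level},
each class therefore has matrix at least
\[
 \bigl(\tfrac12-\tfrac32\theta_k\bigr)Q_k\succeq Q_k/4\succeq(K_0/16)I,
\]
both before and after it is halved. We may thus take $\kappa=K_0/16$ in both
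applications, and \eqref{eq:induction} follows from \eqref{eq:level}. By
\eqref{eq:bal2}, the weighted sum of the positions changes by
\[
 w\sum_j\sigma_jy_j=\sum_b\zeta_bw_bs_b,\qquad|\zeta_b|\leq16C_0w/K_0.
\]
We cancel this change immediately, by replacing $z_b$ with $z_b-\zeta_b$ for the
atoms $b$ of the other class. Each atom is moved at most once at this level, so
the induction step is complete.

At level $0$, one atom $(C_i,S_i)$ of weight $1$ remains for each $i$. Given the
past, every atom survives each level with probability $1/2$. Hence
$(C_i,S_i)\sim\lambda_i$, and both conclusions hold.

For general $\lambda_i$, approximate them weakly by uniform laws on $2^L$
admissible pairs. The corresponding matrices converge to $Q$, so they eventually
exceed $(K_0/2)I$. The joint laws of $(C_i,S_i,z_i)_i$ live on a fixed compact
set, and any weak limit point has the required properties.
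\end{proof}

\subsection{Proof of the criterion}

Proposition~\ref{prop:rounding} gives a constant sum, but the points
$C_i+z_iS_i$ need not have the prescribed laws. We spread them along their
segments until their laws are dominated by a multiple of $\mu_i$. The remaining
discrepancy is then removed by averaging.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K\geq32K_0$, and let $\lambda_i$ be the law of $(C_i,S_i)$. The jointly
mixable tuples supported in given compact sets form a weakly closed set. By
approximation, we may therefore assume that each $\lambda_i$ is finitely
supported, and that \eqref{eq:criterion} holds with $K/2$ in place of $K$. Let
$b$ be the sum of the means of the $\mu_i$. Let $\mathcal D$ be the set of tuples
of probability measures $\alpha=(\alpha_i)$ such that $\alpha_i\leq2\mu_i$ for
every $i$, and whose means add up to $b$. We claim that
\begin{equation}\label{eq:claim}
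 \forall\alpha\in\mathcal D,\ \exists\alpha'\in\mathcal D:\qquad
 \bigl(\mu_i+\tfrac12(\alpha_i'-\alpha_i)\bigr)_i
 \text{ has a coupling with sum }b.
\end{equation}

Fix $\alpha\in\mathcal D$, and consider the probability measures
$\nu_i=2\mu_i-\alpha_i$. Apply Proposition~\ref{prop:rounding} to the laws
\[
 \tfrac12\,\nu_i\otimes\delta_0+\tfrac12\,\lambda_i,
\]
with $\Omega_i=\supp\mu_i$. Denoting the resulting variables again by
$(C_i,S_i)$ and $z_i$, we have
\[
 \sum_i(C_i+z_iS_i)=b,\qquad W:=\sum_iM(S_i)\succeq(K/8)I\succeq4K_0I.
\]
The vector $(S_1,\ldots,S_n)$ takes finitely many values. We condition on it for
the next construction.

Use \eqref{eq:bal1} with $s_i=S_i$, $s_i'=0$ and $\varepsilon=\varepsilon_0$. Its
right-hand side is at most $2C_0\varepsilon_0W\preceq W/2$. The signs thus split
the indices into two sets $I_1,I_2$, each of which has matrix at least
$W/4\succeq K_0I$. Apply Proposition~\ref{prop:rounding} with
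$\Omega_i=[-S_i,S_i]$, to the law of $(US_i/2,0)$ for $i\in I_1$ and to the point
mass at $(0,S_i)$ for $i\in I_2$. We obtain random numbers $\tau_i$ such that
\[
 \sum_i\tau_iS_i=0,\qquad
 \begin{cases}
  \tau_i\text{ is uniform on }[-1/2,1/2],&i\in I_1,\\
  |\tau_i|\leq1/4,&i\in I_2.
 \end{cases}
\]
Exchanging $I_1$ and $I_2$ gives numbers $\tau_i'$. Given $(S_i)_i$, take
$\tau$, $\tau'$ and $(C_i,z_i)_i$ independent, and set
\[
 X_i=C_i+(z_i+\tau_i+\tau_i')S_i.
\]
Then $\sum_iX_i=b$. For $i\in I_1$, condition on all the variables except
$\tau$. Since $|z_i+\tau_i'|\leq1/2$, the coefficient of $S_i$ is then uniform on
a subinterval of $[-1,1]$ of length $1$. The same holds for $i\in I_2$, with
$\tau'$ in place of $\tau$.

It follows that, given $(C_i,S_i)=(c,s)$, the law $k_i(c,s)$ of $X_i$ is at most
twice the law of $c+Us$. It equals $\delta_c$ when $s=0$. Hence $X_i$ has law
\[
 \tfrac12\nu_i+\tfrac12\alpha_i'=\mu_i+\tfrac12(\alpha_i'-\alpha_i),\qquad
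 \text{where}\quad\alpha_i':=\int k_i\,d\lambda_i\leq2\mu_i.
\]
Taking expectations in $\sum_iX_i=b$ shows that $\alpha'\in\mathcal D$. This
proves \eqref{eq:claim}.

Starting from $\alpha^{(0)}=(\mu_i)$, iterate \eqref{eq:claim} to obtain
$\alpha^{(1)},\ldots,\alpha^{(N)}$. The uniform mixture of the $N$ couplings has
sum $b$, and its marginals telescope to
\[
 \mu_i+\frac{\alpha_i^{(N)}-\alpha_i^{(0)}}{2N}.
\]
These converge to $\mu_i$ as $N\to\infty$, and weak closedness concludes the
proof.
\end{proof}

\subsection{Real marginals under linear constraints}

\begin{definition}[Leverage]\label{def:leverage}
The \emph{leverage} $\ell(v_1,\ldots,v_n)$ of vectors of $\R^m$, not all zero, is
the least $\ell$ such that
\[
 \forall i:\qquad v_iv_i\tr\preceq\ell\sum_jv_jv_j\tr.
\]
\end{definition}
Equivalently, it is the largest diagonal entry of the orthogonal projection onto
the row space of the matrix $V$ with columns $v_i$. We write $Vx=\sum_ix_iv_i$.

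\begin{corollary}[Constant portfolios]\label{cor:real}
Let $\mu_i$ be a real law supported in an interval of length $b_i>0$. Suppose
that it has a segment representation with $\E|S_i|\geq\rho b_i$, where $\rho>0$.
If
\begin{equation}\label{eq:leverage}
 K\,\ell(b_1v_1,\ldots,b_nv_n)\leq\rho,
\end{equation}
then there is a coupling $X$ of $\mu_1,\ldots,\mu_n$ such that $VX=V\E X$ almost
surely. If $\mu_i$ is unimodal with mode $c_i$, it has a representation with
$\E|S_i|=\E|X_i-c_i|$.
\end{corollary}
\begin{proof}
Coordinates with $v_i=0$ can be coupled arbitrarily, and we may assume that the
others span $\R^m$. Let $\ell$ be the leverage in \eqref{eq:leverage}. After a
linear change of coordinates, $\sum_jb_j^2v_jv_j\tr=I/\ell$, and then
$b_i|v_i|\leq1$. The law of $X_iv_i$ therefore has a support of diameter at most
$1$, and
\[
 \sum_i\E M(S_iv_i)=\sum_i\frac{\E|S_i|}{|v_i|}\,v_iv_i\tr
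 \succeq\rho\sum_ib_i^2v_iv_i\tr\succeq KI.
\]
Theorem~\ref{thm:main} applies. For the last assertion, Khintchine's
representation writes a unimodal law as that of $c_i+(1+U)S_i$, with $S_i$
independent of $U$. Take $C_i=c_i+S_i$.
\end{proof}

\begin{example}[Copulas supported in a subspace]
For the uniform law on $[-1,1]$, we have $b=2$ and $\rho=1/2$. Thus, if
$\ell(v_1,\ldots,v_n)\leq1/(2K)$, the kernel of $V$ carries a random vector whose
coordinates are all uniform on $[-1,1]$. For a tight frame with equal norms,
this allows $m\leq n/(2K)$ equations. Multiplying the vector by an independent
random scale gives any prescribed symmetric unimodal law as the common marginal,
with no moment assumption. For Gaussian marginals, leverage below $1/2$ is
already enough \cite{SCPW2012}.
\end{example}

\subsection{Sharpness of the leverage condition}

\begin{proposition}[Necessity of the order]\label{prop:sharp}
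Let $\mu$ have a nonincreasing density, support $[0,b]$ and mean $a$, so that
Corollary~\ref{cor:real} applies with $\rho=a/b$. For all $m,k\geq1$, there are
$n=mk$ vectors spanning $\R^m$, of leverage $\ell=1/k$, such that a coupling of
$n$ copies of $\mu$ with constant $VX$ can exist only if $\ell\leq\rho$.
\end{proposition}
\begin{proof}
Repeat each basis vector $k$ times. If $VX$ is constant, each block of $k$
nonnegative variables has sum $ka$. Each variable is then at most $ka$, so
$b\leq ka$.
\end{proof}
This is the necessary condition of \cite{WangWang2011}, applied to each block.

\section{Attainment of the Hardy envelope}\label{sec:hardy}

For an integrable real law $\mu$ and $0<p<1$, let $\mu^p$ be its \emph{upper
$p$-tail}, that is, the law of $\TT[\mu](u)$ for $u$ uniform on $(0,p)$. Its mean
is $\HH(\TT[\mu])(p)$, and $\mu-p\mu^p$ is a nonnegative measure. We use the
classical inequality
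\begin{equation}\label{eq:HL}
 X\sim\mu,\quad\PP(E)=p'\qquad\Longrightarrow\qquad
 \E[X\one_E]\leq\int_0^{p'}\TT[\mu],
\end{equation}
for which see \cite[Lemma~2.4]{Louart}.

\subsection{Quasi-concave aggregation}

In this subsection and the next, $v_i\in[0,\infty)^m$ and $F(x)=G(Vx)$. The
function $G:\R^m\to\R$ is coordinatewise nondecreasing, and its superlevel sets
are closed and convex. For nonnegative risks, it is enough that $G$ be defined on
$[0,\infty)^m$. Examples are the minimum of the portfolios, their geometric mean,
and the sum of the $k$ smallest.

\begin{theorem}[Exact worst-case quantile]\label{thm:hardy}
Let $\mu_1,\ldots,\mu_n$ be integrable real laws, let $0<p<1$, and put
$h_i=\HH(\TT[\mu_i])(p)$. Every coupling satisfies $\TT[F(X)](p)\leq F(h)$.
If the upper tails $\mu_1^p,\ldots,\mu_n^p$ satisfy the hypotheses of
Corollary~\ref{cor:real}, then
\begin{equation}\label{eq:exact}
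 \max_{X_i\sim\mu_i}\TT[F(X_1,\ldots,X_n)](p)
 =F\bigl(\HH(\TT[\mu_1])(p),\ldots,\HH(\TT[\mu_n])(p)\bigr),
\end{equation}
and the maximizing coupling can be chosen independently of $G$.
\end{theorem}
\begin{proof}
Put $t=\TT[F(X)](p)$. The event $E=\{F(X)\geq t\}$ has probability at least $p$.
The vector $y=\E[X\mid E]$ satisfies $F(y)\geq t$, because superlevel sets are
closed and convex. By \eqref{eq:HL} and the monotonicity of
$\HH(\TT[\mu_i])$, we have $y_i\leq h_i$. Hence $t\leq F(h)$.

Conversely, Corollary~\ref{cor:real} gives a coupling $Y$ of the upper tails with
$VY=Vh$. With probability $p$, take $X=Y$. Otherwise, take any coupling of the
laws $(\mu_i-p\mu_i^p)/(1-p)$. Then $X_i\sim\mu_i$, and
$\PP(F(X)=F(h))\geq p$.
\end{proof}

For nonnegative risks and a continuous concave positively homogeneous $F$, the
same coupling attains the bound on $\HH(\TT[F(X)])(p)$ given in
\cite[Proposition~2.8]{Louart}, now with the prescribed marginals. Some
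restriction on the leverage is needed. For $F(x)=\min_ix_i$ the leverage is $1$,
and the worst-case quantile is only $\min_i\TT[\mu_i](p)$.

\begin{remark}[Nonlinear payoffs]
Let $\phi_i:\R\to\R^m$ have nondecreasing coordinates, with
$\phi_i(X_i)$ integrable, and let $Y_i\sim\mu_i^p$. If the laws of $\phi_i(Y_i)$
satisfy the hypotheses of Theorem~\ref{thm:main} in some Euclidean structure, the
same proof shows that the worst-case quantile of $G(\sum_i\phi_i(X_i))$ is
$G(\sum_i\E\phi_i(Y_i))$. Piecewise affine payoffs, such as insurance layers, map
uniform laws to mixtures of uniform laws on segments, so the criterion can be
checked for them directly.
\end{remark}

\subsection{Unbounded tails}

Tails that are bounded below and unbounded above cannot have a constant sum. We
cap them at the largest height that the leverage allows. The weights $v_i$ may
absorb different scales for the risks.

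\begin{theorem}[Error for unbounded tails]\label{thm:unbounded}
Let all the risks have the same integrable law $\mu$, and suppose that
$Y\sim\mu^p$ has a nonincreasing density on $[q,\infty)$. Put
\[
 h=\E Y,\qquad\delta(u)=\E(Y-q-u)_+,\qquad\ell=\ell(v_1,\ldots,v_n).
\]
If $u>0$ satisfies $K\ell u\leq\E[(Y-q)\one_{\{Y<q+u\}}]$, then
\begin{equation}\label{eq:unbounded}
 F\bigl((h-\delta(u))\one\bigr)\leq\sup_{X_i\sim\mu}\TT[F(X)](p)\leq F(h\one),
\end{equation}
where $\one=(1,\ldots,1)$. The choice $u=(h-q)/(2K\ell)$ is allowed when $\ell$
is below a threshold depending only on $\mu^p$. For the average of the $n$ risks,
which has $\ell=1/n$, the supremum is at most $h-\delta((h-q)/\ell)$.
\end{theorem}
For a Pareto law of index $\alpha>1$, the error in the argument of $F$ is thus of
order at most $\ell^{\alpha-1}$, whatever the number of portfolios. The average
shows that this order is optimal.
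\begin{proof}
The law of $\min\{Y,q+u\}$ consists of a nonincreasing density on $[q,q+u)$ and
an atom at $q+u$. Apply Khintchine's representation to the first part, and take
$S=0$ on the atom. This gives $\E|S|=\E[(Y-q)\one_{\{Y<q+u\}}]$. By
Corollary~\ref{cor:real}, the capped variables have a coupling whose image under
$V$ is $(h-\delta(u))V\one$. Extend it to a coupling of $n$ copies of $Y$. Since
$F$ is nondecreasing, the construction in the proof of Theorem~\ref{thm:hardy}
gives the lower bound in \eqref{eq:unbounded}. The upper bound was proved there.
The stated choice of $u$ is eventually allowed because
$\E[(Y-q)\one_{\{Y<q+u\}}]\to h-q$ as $u\to\infty$.

For the last assertion, suppose that the average has quantile $q+s$ at level $p$.
We know that $s\leq h-q$, and we may assume that $s>0$. Put $u=n(h-q)$. With
probability at least $p$, we have $\sum_i(X_i-q)_+\geq ns$, and hence
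$\sum_i\min\{(X_i-q)_+,u\}\geq ns$. Taking expectations,
\[
 pns\leq np\,\E\min\{Y-q,u\}=np\bigl(h-q-\delta(u)\bigr).\qedhere
\]
\end{proof}

\subsection{Aggregation without concavity}

The vectors $v_i\in\R^m$ are now arbitrary. Without quasi-concavity, an extremal
coupling may need several scenarios, and these compete for the upper tails of the
marginals.

\begin{definition}[Hardy admissible scenarios]
Let $\pi_0,\ldots,\pi_k\geq0$ have sum $1$, and let $y^0,\ldots,y^k\in\R^n$. Put
$\pi(J)=\sum_{j\in J}\pi_j$. The family $(\pi_j,y^j)_j$ is \emph{Hardy
admissible} if
\begin{equation}\label{eq:admissible}
 \forall i,\ \forall J\subseteq\{0,\ldots,k\}:\qquad
 \sum_{j\in J}\pi_jy_i^j\leq\int_0^{\pi(J)}\TT[\mu_i],
\end{equation}
with equality for $J=\{0,\ldots,k\}$.
\end{definition}
For $0<\pi(J)<1$, the right-hand side is $\pi(J)\HH(\TT[\mu_i])(\pi(J))$.

\begin{theorem}[Attainable laws and nonconvex events]\label{thm:finite}
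Let each $\mu_i$ have a unimodal density, supported in an interval of length
$b_i$ and bounded by $D/b_i$. Put $\pi_*=4KD\,\ell(b_1v_1,\ldots,b_nv_n)$.

A finitely supported law on $\R^m$, all of whose atoms have mass at least
$\pi_*$, is the law of $VX$ for some coupling $X$ if and only if it equals
$\sum_j\pi_j\delta_{Vy^j}$ for a Hardy admissible family with one scenario for
each atom.

Moreover, let $A$ be the union of closed convex sets
$A_1,\ldots,A_k\subseteq\R^m$. Let $\Pi$ be the supremum of $\pi_1+\cdots+\pi_k$
over the Hardy admissible families with $Vy^j\in A_j$ whenever $j\geq1$ and
$\pi_j>0$. Then
\begin{equation}\label{eq:union}
 \Pi-k\pi_*\leq\sup_{X_i\sim\mu_i}\PP(VX\in A)\leq\Pi.
\end{equation}
The upper bound is attained if $\Pi$ is attained by a family whose nonzero
weights $\pi_1,\ldots,\pi_k$ are at least $\pi_*$.
\end{theorem}
For example, the event that the median of three portfolios is at least $t$ is a
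union of three closed convex sets.
\begin{proof}
For any coupling $X$ and any finite partition $(E_j)$ of the probability space,
the family $\pi_j=\PP(E_j)$, $y^j=\E[X\mid E_j]$ is Hardy admissible by
\eqref{eq:HL}. On null cells, $y^j$ is arbitrary. Partitioning according to the
value of $VX$ proves necessity in the first assertion. Partitioning according to
the first set $A_j$ that contains $VX$, with $E_0=\{VX\notin A\}$, proves the
upper bound in \eqref{eq:union}.

Conversely, take a Hardy admissible family, discard its zero weights, and fix
$i$. The set function $J\mapsto\int_0^{\pi(J)}\TT[\mu_i]$ is submodular, since it
is a concave function of $\pi(J)$. Condition \eqref{eq:admissible} says that
$(\pi_jy_i^j)_j$ lies in its base polytope. By Edmonds' theorem \cite{Edmonds},
this polytope is the convex hull of the vectors
\[
 \Bigl(\int_{I_j}\TT[\mu_i]\Bigr)_j,
\]
where $(I_j)$ ranges over the partitions of $(0,1)$ into intervals with
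$|I_j|=\pi_j$, placed in any order. We can therefore write
$\mu_i=\sum_j\pi_j\mu_{ij}$, where $\mu_{ij}$ has mean $y_i^j$ and is a mixture of
laws obtained by conditioning $\mu_i$ on an interval of mass $\pi_j$.

Each of these conditional laws is unimodal, with density at most $D/(b_i\pi_j)$.
Its mean distance to any point is consequently at least $b_i\pi_j/(4D)$. Thus
$\mu_{ij}$ has a segment representation with $\E|S|\geq b_i\pi_j/(4D)$. If
$\pi_j\geq\pi_*$, Corollary~\ref{cor:real} gives a coupling of
$\mu_{1j},\ldots,\mu_{nj}$ with $VX=Vy^j$. For the other values of $j$, take any
coupling. The mixture of these couplings with weights $\pi_j$ has marginals
$\mu_i$. This proves sufficiency in the first assertion. In the second, only the
scenarios with $\pi_j<\pi_*$ are lost, which gives the lower bound in
\eqref{eq:union} and the statement on attainment.
\end{proof}

\appendix
\section{Proof of the signing principle}\label{app:signs}

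The following argument is that of Karingula and Lovett \cite{KL}, written for
compactly supported measures.

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
We use induction on $N$, in all dimensions at once. For $N=0$, the mean belongs
to the convex hull of the support. For $N\geq1$, put $w=w_N$, and let $P_+$ and
$P_-$ be the translates of $P$ by $3w$ and $-3w$. Using the maximum and minimum
of measures, define a law on $\R^{d+1}$ by
\[
 P'=\tfrac12(P_+\vee P_-)\otimes\delta_0+\tfrac12(P_+\wedge P_-)\otimes\delta_1.
\]
Its mean is $(\bar x,\beta)$, where $\beta=\frac12(1-\Delta(P,6w))\geq1/3$. For
real numbers,
\[
 |a\vee b-a'\vee b'|+|a\wedge b-a'\wedge b'|\leq|a-a'|+|b-b'|.
\]
Applied to densities with respect to a common dominating measure, this gives
$\Delta(P',(y,0))\leq\Delta(P,y)$ for every $y\in\R^d$. By induction, there are
signs such that
\[
 (z,\beta)\in\conv\supp P',\qquad\text{where}\quad
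 z=\bar x+\sum_{j<N}\sigma_jw_j.
\]
Write $(z,\beta)$ as a finite convex combination of points of $\supp P'$. For a
point $(x,0)$, at least one of $x\pm3w$ belongs to $\supp P$. For a point
$(x,1)$, both do, and these points have total weight $\beta$. Hence there is a
number $a$, with $|a|\leq1-\beta\leq2/3$, such that
\[
 \forall t\in[-\beta,\beta]:\qquad z+3(a+t)w\in\conv\supp P.
\]
One of the numbers $\pm1/3$ lies within $1/3\leq\beta$ of $a$. This provides the
last sign.
\end{proof}

\end{document}
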